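# Temporal Sequences of Topological Information over Convex Regions: A Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study when a temporal sequence of $\mathrm{RCC}_8$ constraints can be carried out by bounded convex regions that move and deform continuously. We first consider sequences that are *weakly satisfiable* in $\mathbb R^d$: they have convex snapshots in $\mathbb R^d$ whose successive relations respect the transition graph of $\mathrm{RCC}_8$. We show that every such sequence is satisfied by a motion of convex regions in $\mathbb R^D$ when $D\ge 2d$. It follows that algebraic reasoning is complete for $n$ convex regions in dimension at least $\max(4,n)$.

We then show that this threshold is sharp. For all fixed $2\le d\le D<2d$, it is PSPACE-complete to decide whether a sequence that is weakly satisfiable in $\mathbb R^d$ is satisfiable in $\mathbb R^D$, even with only basic and universal relations. The PSPACE upper bound holds for all sequences. These results apply both to sequences at neighbouring instants and to sequences on a partition of time.

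## 1 Introduction

Qualitative reasoning about moving regions usually rests on two finite tables. The composition table of $\mathrm{RCC}_8$ [18] says which topological relations can hold together, and a transition graph [12] says which relation can follow which. A sequence of snapshots that respects both is then treated as the description of a motion.

Cohen-Solal [7] found large tractable fragments of these temporal sequences. To apply to actual motions, his results need the universe of regions to be *complete*: every algebraically closed scenario must be realized by continuously evolving regions. He left open which universes have this property, and the question is still described as open in [8]. Convex regions are one of the universes he mentions. They model objects in low dimension and concepts in high dimension [24]. For convex regions, a single snapshot may already be unrealizable in a given dimension [11, 24]. The temporal question is what more a motion requires once all snapshots are realizable and the transition graph is respected.

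We answer this question for bounded convex regions whose shape and size may vary. If the snapshots exist in $\mathbb R^d$, then a motion exists in $\mathbb R^{2d}$. Hence the tractability results of [7] hold unconditionally for $n$ convex regions in dimension at least $\max(4,n)$. For $d\ge2$, no smaller dimension suffices. For instance, some sequences of planar snapshots cannot be carried out in three-dimensional space. Moreover, in each fixed dimension from $d$ to $2d-1$, deciding whether the motion exists is PSPACE-complete. The problem thus passes from PSPACE-complete to trivial when one dimension is added.

Section 2 reviews related work and defines the two semantics. Section 3 constructs motions in dimension $2d$. Section 4 proves the lower bounds. Section 5 gives the decision procedure and states the threshold theorem.

## 2 Background

### 2.1 Related Work

Most complexity results on qualitative change identify continuity with compliance with a transition graph [13, 26]. Cohen-Solal [7] distinguishes this weak notion from satisfiability by continuous functions. Davis [9] determined the transitions of one pair of regions under several metrics. He also proposed refining qualitative states into their path components [10], an idea that we use in Section 5.

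The closest results on convex regions are static. Davis, Gotts and Cohn [11] showed that planar convex satisfiability is decidable and as hard as solving polynomial constraints. We borrow their use of external contact to express collinearity. Schockaert and Li [24] proved that, for $d\ge2$, every consistent network with at most $2d+1$ variables has a convex solution in $\mathbb R^d$. Motion planning with *given* shapes is PSPACE-complete [20, 5]. Here the shapes are unknown and need not have a finite description.

Our construction in dimension $2d$ is inspired by Alexander's lemma on continuous expansions of point sets [1], whose dimension is also optimal [3, 6]. Those results concern distances between points. We combine the idea with interpolation of signed distance functions, a technique from imaging [19]. The lower bounds use the Borsuk–Ulam theorem on joins [16] and the von Staudt constructions behind Mnëv's universality theorem [17, 25].

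### 2.2 $\mathrm{RCC}_8$ over Convex Regions

A *body* is a compact convex subset of $\mathbb R^D$ with non-empty interior (see [23] for standard facts). We write $\mathbb B(p,r)$ for a closed ball. The *support function* and the *signed distance function* of a body $K$ are
$$s_K(u)=\max_{p\in K}\langle u,p\rangle,\qquad f_K(p)=\max_{|u|=1}\big(\langle u,p\rangle-s_K(u)\big).$$
The function $f_K$ is convex, $K=\{f_K\le0\}$, and $\operatorname{int}K=\{f_K<0\}$. For $p\in K$, the number $-f_K(p)$ is the distance from $p$ to the complement of $K$.

Bodies carry the Hausdorff distance $\max_{|u|=1}|s_K(u)-s_L(u)|$. It bounds $|f_K-f_L|$, so on bodies it agrees with the dual-Hausdorff distance used in [7, 9].

The basic relation between two bodies is determined by the conditions of Table 1.

| Condition | Meaning | Equivalently, for every unit vector $u$ |
|---|---|---|
| C | $K\cap L\ne\varnothing$ | $s_K(u)+s_L(-u)\ge0$ |
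| O | $\operatorname{int}K\cap\operatorname{int}L\ne\varnothing$ | $s_K(u)+s_L(-u)>0$ |
| P | $K\subseteq L$ | $s_K(u)\le s_L(u)$ |
| IP | $K\subseteq\operatorname{int}L$ | $s_K(u)<s_L(u)$ |

**Table 1.** Contact, overlap, part and interior part.

The relation DC is ¬C, and EC is C without O. The relation PO is O with P in neither direction, and EQ is P in both directions. The relation NTPP is IP, and TPP is strict inclusion without IP. The two remaining relations are the converses of TPP and NTPP.

We call ¬C, O, ¬P and IP (the last two in either direction) the *open conditions*. By Table 1, they persist under small perturbations. In particular, so do DC, PO and NTPP.

A basic relation $b$ *dominates* $b'$ if every open condition true for $b$ is true for $b'$. Two relations are *neighbours* if one dominates the other. These are the dominance and neighbourhood graphs of [7].

**Lemma 1.** *For bodies $K$ and $L$:*

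- *P implies $f_L\le f_K$, and IP implies $f_L<f_K$;*
- *¬O implies $f_K+f_L\ge0$, and ¬C implies $f_K+f_L>0$.*

*Proof.* The first item follows from Table 1 and the definition of $f$. For the second, note that $f_K+f_L\ge-s_K(u)-s_L(-u)$ for every unit vector $u$. ∎

### 2.3 Topological Sequences and Their Semantics

A *network* $N=(N_1,\dots,N_m)$ on $n$ variables is a sequence of classical $\mathrm{RCC}_8$ networks, called *slices*. A pair for which we state no constraint carries the universal relation. A *configuration* $K$ assigns a body $K_x$ to each variable $x$. Its *scenario* is the family of basic relations between these bodies. A *motion* is a continuous path of configurations.

**Definition 1.** Let $t_1<\dots<t_m$. A motion on $[t_1,t_m]$ that satisfies $N_i$ at each $t_i$ is a *solution* of $N$

- for $\mathrm{TRCC}_8^{\mathrm n}$ (neighbouring instants), if the relation of each pair changes at most once on each $[t_i,t_{i+1}]$;
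- for $\mathrm{TRCC}_8^{\mathrm d}$ (partition of time, $m$ odd), if the scenario is constant on $]t_{i-1},t_{i+1}[$ for each even $i$.

The network is *satisfiable in $\mathbb R^D$* if it has a solution made of bodies of $\mathbb R^D$.

The choice of the $t_i$ does not matter. In [7], a partition ends with an open interval. Repeating the last slice converts either convention into the other.

**Definition 2.** A network is *weakly satisfiable in $\mathbb R^d$* if there are configurations $K^1,\dots,K^m$ in $\mathbb R^d$ such that $K^i$ satisfies $N_i$ and the relations of each pair in $K^i$ and $K^{i+1}$ are neighbours. For $\mathrm{TRCC}_8^{\mathrm d}$, the relation with odd index must dominate the one with even index.

*Remark 1.* Since open conditions persist, the snapshots of a solution witness weak satisfiability. A solution for $\mathrm{TRCC}_8^{\mathrm d}$ is also a solution for $\mathrm{TRCC}_8^{\mathrm n}$, and likewise for weak satisfiability. In both semantics, a basic relation prescribed in two consecutive slices holds at all times between them.

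The *linear motion* from $K$ to $L$ is given by the Minkowski sums $(1-\lambda)K_x+\lambda L_x$, for $\lambda\in[0,1]$.

**Lemma 2.** *A linear motion has the following properties.*

1. *It preserves every NTPP relation that holds at both ends.*
2. *It preserves every EC relation that holds at both ends with separating hyperplanes having the same oriented normal.*
3. *There are values $0=\lambda_1<\dots<\lambda_{6n^2}=1$ such that the scenario is constant on each $]\lambda_i,\lambda_{i+1}[$.*

*Proof.* The support functions are affine in $\lambda$. By Table 1, each of C, O, P and IP therefore holds on an interval of values of $\lambda$. This gives item 1. It also gives item 3, since each unordered pair contributes six such intervals. In item 2, C persists, and so does the equality $s_{K_x}(u)+s_{K_y}(-u)=0$ for the common normal $u$. ∎

## 3 Study of Sequences in Dimension at Least $2d$

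In this section, $D\ge2d$. We place two consecutive snapshots in orthogonal subspaces and interpolate their signed distance functions.

Let $K$ and $L$ be configurations in $\mathbb R^d$ in which the relations of each pair are neighbours. Let $R$ exceed twice the norm of every point of their bodies. For $\lambda\in[0,1]$ and $z=(p,q,w)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^{D-2d}$, put
$$F^\lambda_x(z)=(1-\lambda)f_{K_x}(p)+\lambda f_{L_x}(q),\qquad \rho_x^\lambda=R+(1-\lambda)\operatorname{vol}K_x+\lambda\operatorname{vol}L_x,$$
$$M_x^\lambda=\{z\mid F_x^\lambda(z)\le0,\ |z|\le\rho^\lambda_x\}.$$

**Lemma 3.** *The map $\lambda\mapsto M^\lambda$ is a motion. The configurations $M^0$ and $M^1$ have the scenarios of $K$ and $L$ respectively. For $0<\lambda<1$, an open condition holds for a pair in $M^\lambda$ if and only if it holds for that pair in $K$ or in $L$.*

*Proof.* The function $G^\lambda(z)=\max(F^\lambda_x(z),|z|-\rho^\lambda_x)$ is convex. Fix $z_0\in\operatorname{int}K_x\times\operatorname{int}L_x\times\{0\}$. There is $\eta>0$ with $G^\lambda(z_0)\le-\eta$ for all $\lambda$. Thus $M_x^\lambda$ is a body with interior $\{G^\lambda<0\}$.

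On a ball containing all these bodies, $|G^\lambda-G^\mu|\le c|\lambda-\mu|$ for some constant $c$. For $\mu$ close to $\lambda$, moving a point of $M^\lambda_x$ a fraction $c|\lambda-\mu|/\eta$ of the way to $z_0$ puts it in $M_x^\mu$. This proves continuity.

Now fix $0<\lambda<1$ and a pair $(x,y)$, and omit the superscript. Since the two relations are neighbours, O in one configuration implies C in the other, and IP in one implies P in the other. Every point $(p,q,0)$ chosen below has norm less than $R$.

- *Contact.* If both configurations have C, take $p\in K_x\cap K_y$ and $q\in L_x\cap L_y$. Then $(p,q,0)\in M_x\cap M_y$. If one has ¬C, the other has ¬O. Lemma 1 gives $F_x+F_y>0$, so $M_x\cap M_y=\varnothing$.
- *Overlap.* If neither has O, then $F_x+F_y\ge0$ and the interiors are disjoint. If, say, $K$ has O, take $p\in\operatorname{int}K_x\cap\operatorname{int}K_y$ and $q\in L_x\cap L_y$. Both $F_x$ and $F_y$ are negative at $(p,q,0)$.
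- *Part.* If both have P, then $F_y\le F_x$ and $\rho_x\le\rho_y$, so $M_x\subseteq M_y$. If, say, $K$ has ¬P, take $p\in K_x\setminus K_y$ and $q\in L_x\setminus\operatorname{int}L_y$. Then $F_x\le0<F_y$ at $(p,q,0)$.
- *Interior part.* If one has IP, then $F_y<F_x$ and $\rho_x<\rho_y$, so $M_x\subseteq\operatorname{int}M_y$. If neither has IP, take $p\in K_x\setminus\operatorname{int}K_y$ and $q\in L_x\setminus\operatorname{int}L_y$. Then $F_x\le0\le F_y$ at $(p,q,0)$.

For $\lambda=0$, the same arguments apply with the terms from $L$ deleted and $q=0$. The case $\lambda=1$ is symmetric. ∎

**Theorem 1.** *In both semantics, a network that is weakly satisfiable in $\mathbb R^d$ is satisfiable in $\mathbb R^D$ for every $D\ge2d$.*

*Proof.* Take $K^1,\dots,K^m$ as in Definition 2, and use one value of $R$ for all of them. Assign the configurations of odd index to the first factor $\mathbb R^d$ and the others to the second. Apply Lemma 3 to each consecutive pair. Since $M^0$ depends only on $K$ and $M^1$ only on $L$, these motions can be concatenated.

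Strictly between $t_i$ and $t_{i+1}$, each pair is in the dominated one of its two relations. So it changes at most once. For $\mathrm{TRCC}_8^{\mathrm d}$, the dominated relation is the one with even index, as required. ∎

Recall from [7] that a sequence of scenarios is *algebraically closed* if each scenario respects the composition table and consecutive ones respect the transition graph.

**Corollary 1.** *Let $D\ge\max(4,n)$. In both semantics, every algebraically closed sequence of scenarios on $n$ variables is satisfiable in $\mathbb R^D$. Hence, on the tractable subclasses of [7], algebraic closure decides satisfiability in $\mathbb R^D$ of networks with $n$ variables.*

*Proof.* Let $d=\lfloor D/2\rfloor$, so that $d\ge2$ and $n\le2d+1$. Each scenario is consistent [22], so it has a convex solution in $\mathbb R^d$ [24]. To make this solution bounded, intersect the region of $x$ with $\mathbb B(0,R+n_x)$, where $n_x$ counts the variables that are parts of $x$. For large $R$, this preserves each of C, O, P, IP and their negations. Theorem 1 now applies.

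On the subclasses in question, algebraic closure decides whether a network contains an algebraically closed sequence of scenarios [7]. By the first claim and Remark 1, this is equivalent to satisfiability. ∎

## 4 Sequences in Dimension Less Than $2d$

Throughout this section, $d\ge2$ and $D=d+k$ with $0\le k\le d-1$. We first build a group of regions that retains information invisible in its scenario. We then simulate arithmetic by moving bodies, and finally combine the two constructions.

### 4.1 Locks

Let $I=\{0,\dots,d\}$ and $J=\{0,\dots,k+1\}\subseteq I$.

**Definition 3.** A *lock* has a *small* variable $x_{ij}$ for each $(i,j)\in I\times J$, and a *large* variable $y_{A\times B}$ for each non-empty rectangle $A\times B\subsetneq I\times J$. For non-empty proper subsets $A\subset I$ and $B\subset J$, the large variables form

- the *diagonal pairs* $\{y_{A\times B},\,y_{(I\setminus A)\times(J\setminus B)}\}$,
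- the *row pairs* $\{y_{A\times J},\,y_{(I\setminus A)\times J}\}$,
- the *column pairs* $\{y_{I\times B},\,y_{I\times(J\setminus B)}\}$.

The *core constraints* are $x_{ij}\ \mathrm{NTPP}\ y_{A\times B}$ for $(i,j)\in A\times B$, and EC for each diagonal pair.

**Lemma 4.** *Consider a motion of a lock in dimension at most $D$ that satisfies the core constraints throughout and starts with all row pairs in EC. In the final configuration, choose any points $p_{ij}\in x_{ij}$. Then, for some non-empty proper $B\subset J$,*
$$\operatorname{conv}\{p_{ij}\mid j\in B\}\cap\operatorname{conv}\{p_{ij}\mid j\notin B\}\ne\varnothing .$$

*Proof.* Suppose not. Let the motion be defined on $[0,1]$, and let $p_{ij}(t)$ be the point of $x_{ij}(t)$ nearest to $p_{ij}$. It is continuous in $t$. Extend it to $[-1,2]$ by keeping it constant on $[-1,0]$ and on $[1,2]$.

Let $\Sigma_I=\{a\in\mathbb R^I\mid\sum a_i=0,\ \sum|a_i|=2\}$, and define $\Sigma_J$ likewise. These are spheres of dimensions $d-1$ and $k$. The positive and negative parts $a^\pm$ of $a\in\Sigma_I$ are probability vectors, as are those of $b\in\Sigma_J$.

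Put $a_t^\pm=a^\pm$ for $t\le1$. As $t$ goes from $1$ to $2$, let both vectors move linearly to the uniform vector. Likewise, put $b_t^\pm=b^\pm$ for $t\ge0$, and let both move to the uniform vector as $t$ goes from $0$ to $-1$. Define
$$\Phi(a,b,t)=\sum_{i,j}(a_t^+)_i(b_t^+)_j\,p_{ij}(t)-\sum_{i,j}(a_t^-)_i(b_t^-)_j\,p_{ij}(t).$$

Let $A$ and $B$ be the supports of $a^+$ and $b^+$. The two sums are always distinct points:

- for $t\le0$, they lie in the interiors of the two members of the row pair given by $A$, at time $0$;
- for $0\le t\le1$, they lie in the interiors of the two members of the diagonal pair given by $A\times B$;
- for $t\ge1$, they lie in the two convex hulls assumed to be disjoint.

The map $\Phi$ does not depend on $b$ at $t=-1$, nor on $a$ at $t=2$. It therefore defines a continuous map on the join $\Sigma_I*\Sigma_J$, a sphere of dimension $d+k=D$. This map never vanishes, and $\Phi(-a,-b,t)=-\Phi(a,b,t)$. But by the Borsuk–Ulam theorem [16], every continuous odd map $S^D\to\mathbb R^D$ has a zero. ∎

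Let $T$ be the following scenario on a lock. It satisfies the core constraints. All other pairs involving a small variable are DC, and all other pairs of large variables are PO. Let $T^{\rm row}$ (resp. $T^{\rm col}$) be $T$ with the row pairs (resp. the column pairs) changed to EC.

Fix a regular simplex inscribed in the unit sphere of $\mathbb R^d$, with vertices $c_0=(0,\dots,0,-1),c_1,\dots,c_d$. For $X\in\{I,J\}$, a vector $\nu$ *splits $X$ at $A$* if $\langle\nu,c_i\rangle$ is positive for $i\in A$ and negative for $i\in X\setminus A$. For non-empty proper $A\subset X$, these vectors form a non-empty open set.

**Lemma 5.** *The scenarios $T$, $T^{\rm row}$ and $T^{\rm col}$ are realizable in $\mathbb R^d$. Moreover, $T$ has a realization in which each diagonal pair is separated by a hyperplane whose normal pointing to $y_{A\times B}$ splits $J$ at $B$.*

*Proof.* We first realize $T$ or $T^{\rm row}$. For each pair that must be EC, choose opposite vectors $\nu_y$ for its two members, so that the vector of $y_{A\times B}$ splits $I$ at $A$. Since $d\ge2$, we can make the vectors of different pairs non-parallel. Put $H_y=\{\langle\nu_y,\cdot\rangle\ge0\}$ for these variables, and $H_y=\mathbb R^d$ for the other large variables.

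Choose pairwise distinct points $p_{ij}$ and $p_y$ on the unit sphere, with $p_y\in\operatorname{int}H_y$. Take $p_{ij}$ so close to $c_i$ that it lies in $\operatorname{int}H_y$ whenever the rectangle of $y$ contains $(i,j)$. Let $x_{ij}=\mathbb B(p_{ij},\delta)$, and let $y=y_{A\times B}$ be the convex hull of
$$\{p_y\}\ \cup\ \big(\mathbb B(0,\tfrac12)\cap H_y\big)\ \cup\bigcup_{(i,j)\in A\times B}\mathbb B(p_{ij},2\delta).$$

For $\delta=0$, this hull meets the unit sphere only in the listed points. Hence, for small $\delta>0$, all relations of the small variables are correct, no large body contains another, and $y\subseteq H_y$. All large bodies contain the origin, and two of them overlap unless their vectors are opposite. This gives the required scenario.

Placing $p_{ij}$ near $c_j$ and splitting $J$ at $B$ instead realizes $T^{\rm col}$, and gives the stated realization of $T$. ∎

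**Proposition 1.** *For every $d\ge2$, some sequence of three scenarios is weakly satisfiable in $\mathbb R^d$ and is satisfiable in no dimension less than $2d$. This holds in both semantics.*

*Proof.* Take $k=d-1$ and the sequence $(T^{\rm row},T,T^{\rm col})$. It is weakly satisfiable by Lemma 5, because EC dominates PO. In a solution, the two hulls of Lemma 4 would lie in the disjoint interiors of a column pair, a contradiction. ∎

### 4.2 Simulation of Arithmetic

The following problem is PSPACE-complete [14]. The input is a 3-CNF formula on $r$ variables and two distinct satisfying assignments $\sigma,\sigma'\in\{-1,1\}^r$. The question is whether they are *connected*, that is, joined by single-variable flips through satisfying assignments. We may assume that no clause contains a variable twice.

We use the following polynomials in $z_0,\dots,z_r$. A clause gives the product of the factors $z_i-\theta z_0$, over its literals "variable $i$ has value $\theta$". We add
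$$G_0=z_0,\qquad G_\sigma=\sum_{i\ge1}(z_i-\sigma_iz_0)^2,\qquad G_{\sigma'}=\sum_{i\ge1}(z_i-\sigma'_iz_0)^2 .$$

**Lemma 6.** *The assignments are connected if and only if there is a path $z:[0,1]\to\mathbb R^{r+1}$ along which the clause polynomials vanish and $G_0\ne0$, with $G_\sigma(z(0))=G_{\sigma'}(z(1))=0$. In that case, for any $\varepsilon>0$, we can require that $|z_i|\le\varepsilon$ and that $G_\sigma,G_{\sigma'}>0$ on $]0,1[$.*

*Proof.* Given a simple path of flips, follow the corresponding edges of the cube $[-\varepsilon,\varepsilon]^r$, with $z_0=\varepsilon$. Along each edge, every clause keeps a true literal.

Conversely, $(z_i/z_0)_{i\ge1}$ is a path from $\sigma$ to $\sigma'$ in a finite union of affine subspaces. Each subspace is defined by a partial assignment satisfying all clauses. So there is a chain of these subspaces from $\sigma$ to $\sigma'$ in which consecutive ones intersect. Consecutive partial assignments then have a common total extension, and the total extensions of each one are connected. ∎

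**Nodes.** We introduce unknowns $a_i,\alpha_i,\beta_i$ for $0\le i\le r$, and substitute $z_i=a_i-\alpha_i-\beta_i$. Write each polynomial $G$ above as $(\mu_1+\dots+\mu_e)-(\mu'_1+\dots+\mu'_{e'})$, with monic monomials that may repeat. Give it two further unknowns $\gamma_G,\delta_G$. The *nodes* are:

- the symbols $0$, $1$ and $\infty$;
- all monomials of degree one to three in the $a_i,\alpha_i,\beta_i$;
- for each $G$, the non-empty initial partial sums of
$$u_G=\gamma_G+\mu_1+\dots+\mu_e+\delta_G\quad\text{and}\quad u'_G=\delta_G+\mu'_1+\dots+\mu'_{e'}+\gamma_G .$$

Thus $u_G-u'_G=G$. For a clause polynomial, we merge $u_G$ and $u'_G$ into one node. For the other three polynomials, we call them *twins*. Each product or sum above gives an *equation* $w=uv$ or $w=u+v$ between nodes. There are polynomially many nodes and equations.

Each equation receives four points $P_1,\dots,P_4$ and six lines joining them. The slopes of these lines are the nodes given in Table 2.

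| Equation | $P_1P_2$ | $P_1P_4$ | $P_2P_3$ | $P_1P_3$ | $P_2P_4$ | $P_3P_4$ |
|---|---|---|---|---|---|---|
| $w=u+v$ | $0$ | $u$ | $v$ | $\infty$ | $\infty$ | $w$ |
| $w=uv$ | $0$ | $u$ | $v$ | $1$ | $w$ | $\infty$ |

**Table 2.** The von Staudt quadrangles.

If $u,v,w$ are finite and $P_1\ne P_2$, these slopes force the equation. Indeed, translate and scale so that $P_1=(0,0)$ and $P_2=(1,0)$. In the first row, $P_3=(0,-v)$ and $P_4=(1,u)$, so $w=u+v$. In the second, $P_3=(\kappa,\kappa)$ with $\kappa=v(\kappa-1)$, so $\kappa\ne1$. Then $P_4=(\kappa,\kappa u)$ and $\kappa u=w(\kappa-1)$, so $w=uv$. Conversely, when $u,v\notin\{0,1\}$, these formulas give four points, no three collinear, that depend continuously on $u$ and $v$.

**The network $N^0$.** We represent a point $p$ by two variables with $p^+\ \mathrm{EC}\ p^-$, and a hyperplane $h$ by two variables with $h^+\ \mathrm{EC}\ h^-$. We use the following abbreviations:

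- "$p$ on $h$" means $p^+\ \mathrm{TPP}\ h^+$ and $p^-\ \mathrm{TPP}\ h^-$;
- "$p$ above $h$" means $p^+\ \mathrm{NTPP}\ h^+$;
- "$p\ne q$" means $p^+\ \mathrm{DC}\ q^-$;
- "$p=q$" means $p^+\ \mathrm{EQ}\ q^+$ and $p^-\ \mathrm{EQ}\ q^-$.

The points of $N^0$ are the nodes, the vertices of the quadrangles, and further points $o,q_1,\dots,q_{D-2}$. It has one hyperplane for each line of each quadrangle, and further hyperplanes $\ell,g_1,\dots,g_{D-2}$. It has three slices, each containing these constraints:

1. Every node is on $\ell$. Moreover, $0\ne1$, $u\ne\infty$ for every other node $u$, and $u_{G_0}\ne u'_{G_0}$.
2. In each quadrangle, the vertices are above $\ell$ and $P_1\ne P_2$. The two vertices and the node of each line are on that line.
3. The point $o$ is above $\ell$ and above all lines of the quadrangles.
4. The nodes, the vertices and $o$ are on every $g_j$. The point $q_j$ is above $g_j$ and on $g_i$ for $i<j$.

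The first slice also contains $u_{G_\sigma}=u'_{G_\sigma}$, and the third contains $u_{G_{\sigma'}}=u'_{G_{\sigma'}}$.

**Lemma 7.** *If $N^0$ is satisfiable in $\mathbb R^D$, in either semantics, then $\sigma$ and $\sigma'$ are connected.*

*Proof.* Constraints 1–4 hold at all times. Fix a time. For each point, choose $\hat p\in p^+\cap p^-$. For each hyperplane, choose $\hat h$ separating $h^+$ from $h^-$. Then "$p$ on $h$" gives $\hat p\in h^+\cap h^-\subseteq\hat h$. Similarly, "$p$ above $h$" gives $\hat p\notin\hat h$, and "$p\ne q$" gives $\hat p\ne\hat q$.

By constraint 4, each $\hat g_j$ lowers the dimension of the intersection of the previous ones by one. So $F=\bigcap_j\hat g_j$ is a plane (all of $\mathbb R^2$ if $D=2$). By constraint 3, every other $\hat h$ meets $F$ in a line.

Each node $u$ lies on $\hat\ell\cap F$ and on a line of some quadrangle. These two lines differ, by constraint 2. Hence $u^+\cap u^-$ is a single point. As a function of time, this point is bounded and has a closed graph, so it is continuous.

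Choose projective coordinates on $F$ in which $\hat\ell\cap F$ is the line at infinity and the nodes $0,1,\infty$ are the directions with these slopes. Every other node then has a finite slope. This slope is a cross-ratio with $0,1,\infty$, so it is continuous in time.

The vertices of the quadrangles are finite points, so the slopes satisfy all equations. Therefore $z_i=a_i-\alpha_i-\beta_i$ is a path as in Lemma 6. ∎

For the converse, all pairs must keep a constant relation during the open interval, including the unconstrained ones. We achieve this by making the motion very small.

**Lemma 8.** *Suppose that $\sigma$ and $\sigma'$ are connected. There are a ball $\Omega\subset\mathbb R^D$ and reference positions for the points and hyperplanes of $N^0$ with the following properties.*

- *The reference points lie in $\operatorname{int}\Omega$, and each reference hyperplane $h$ cuts $\Omega$ into two bodies $h^\pm_*$. If "$p$ above $h$" is required, the reference position of $p$ lies in $\operatorname{int}h^+_*$.*
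- *For every $\eta>0$, the network $N^0$ has a solution for $\mathrm{TRCC}_8^{\mathrm d}$ in which each $p^\pm$ stays within distance $\eta$ of the reference position of $p$, and each $h^\pm$ stays within Hausdorff distance $\eta$ of $h^\pm_*$.*

*Proof.* *Reference positions.* Give the $\alpha_i,\beta_i,\gamma_G,\delta_G$ algebraically independent positive values, and put $a_i=\alpha_i+\beta_i$. Every $G$ then vanishes, so all equations hold.

Distinct nodes have distinct values, except for twins. For monomials, this follows from unique factorization. A proper partial sum involves exactly one of the $\gamma_G,\delta_G$, and the partial sums of each expression increase strictly. Only the total sums involve both $\gamma_G$ and $\delta_G$.

Draw the quadrangles and translate each of them into the half-plane $X+Y>0$. Then apply the projective map
$$(X,Y)\mapsto\Big(\frac{Y}{X+Y},\frac1{X+Y}\Big).$$
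It sends the line at infinity to the horizontal axis $\ell$, the slope $u\ge0$ to $(u/(1+u),0)$, and the slope $\infty$ to $(1,0)$. The vertices land above $\ell$.

The image of a line is vertical only if the line passes through the origin. Two images are parallel only if the lines meet on $X+Y=0$. No slope equals $-1$. Hence, for generic translations, the images are non-vertical and pairwise non-parallel, and no vertex lies on a line of another quadrangle. Place $o$ above all lines.

Identify this plane with $\mathbb R^2\times\{0\}\subseteq\mathbb R^D$, and multiply each line by $\mathbb R^{D-2}$. Let $g_j$ be the hyperplane where coordinate $j+2$ vanishes. Let $q_j$ be $o$ with this coordinate set to $1$. Orient all hyperplanes by the transversal vector $(0,1,\dots,1)$. Let $\operatorname{int}\Omega$ contain all the points and meet every pairwise intersection of the hyperplanes.

*Motion.* Take the path of Lemma 6 and put $a_i(t)=\alpha_i+\beta_i+z_i(t)$, keeping the other unknowns and the translations fixed. The merged nodes remain well defined, since the clause polynomials vanish. As $\varepsilon\to0$, the moving points and hyperplanes converge uniformly to their reference positions.

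Let $h^\pm$ be the two parts into which $h$ cuts $\Omega$. Let $p^\pm=p\pm\Gamma$, where $\Gamma$ is a small truncated circular cone with apex $0$ and axis $(0,1,\dots,1)$. We take $\Gamma$ so narrow that it contains no direction parallel to a reference hyperplane. We choose $\varepsilon$ after $\Gamma$. The relations on $]0,1[$ are then as follows.

- Bodies of different hyperplanes are PO. Bodies of points with different reference positions are DC. If $p$ is off $h$ in the reference position, each of $p^\pm$ is NTPP to one of $h^\pm$ and DC from the other. All these relations persist.
- The two bodies of a point, or of a hyperplane, are EC. If $p$ stays on $h$, their bodies are TPP for equal signs and EC for opposite signs.
- Twins are distinct nearby points of $\ell$. Their bodies are PO for equal signs and DC for opposite signs.
- The remaining case is a twin $u'$ and a line $h$ of a quadrangle through the other twin. The point $u'$ stays close to $h$ and off it, so it stays on one side. Its cone pointing away from $h$ is NTPP to that side and DC from the other. Its other cone is PO with both sides.

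Thus the scenario is constant on $]0,1[$. Constraints 1–4 hold on $[0,1]$, and the required twins coincide at $0$ and at $1$. ∎

### 4.3 Hardness Results

Lemmas 7 and 8 give a first hardness result. It already applies to the tractable subalgebras of [7], which contain the basic and universal relations.

**Proposition 2.** *For every fixed $D\ge2$ and both semantics, satisfiability in $\mathbb R^D$ is PSPACE-hard, even for networks with three slices over the basic and universal relations.*

The snapshots of $N^0$ need $D$ dimensions because of its NTPP constraints. We now replace each of these constraints by a lock. The lock enforces the constraint in every motion, but not in separately chosen snapshots.

**Theorem 2.** *Fix $2\le d\le D<2d$ and either semantics. Satisfiability in $\mathbb R^D$ is PSPACE-hard, even for networks over the basic and universal relations that are weakly satisfiable in $\mathbb R^d$.*

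*Proof.* The network $N^1$ has the variables of $N^0$ and one lock for each constraint "$p$ above $h$". Let $n$ be the total number of variables. There are $m=12n^2+3$ slices.

- Every slice contains the core constraints of all locks.
- The first slice puts all row pairs in EC.
- The last three slices contain those of $N^0$, except that each "$p$ above $h$" is replaced by the following *link constraints* on its lock: $p^+\ \mathrm{NTPP}\ x_{i0}$ for all $i$; $x_{ij}\ \mathrm{NTPP}\ h^+$ for all $i$ and all $j\ge1$; and EC for every column pair other than the one containing $y_{I\times\{0\}}$.

This network is computable in polynomial time. By Remark 1, it suffices to prove the next three claims.

*(a) If $N^1$ is satisfiable in $\mathbb R^D$, in either semantics, then $\sigma$ and $\sigma'$ are connected.*

Fix a time in $[t_{m-2},t_m]$, the lock of a constraint "$p$ above $h$", and a point $z\in p^+$. Apply Lemma 4 to the motion up to this time, choosing $p_{i0}=z$ for all $i$. The EC column pairs exclude every $B$ except $\{0\}$ and its complement. Thus $z$ lies in the convex hull of the $x_{ij}$ with $j\ge1$, which is contained in $\operatorname{int}h^+$.

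Hence $p^+\ \mathrm{NTPP}\ h^+$. The end of the motion is therefore a solution of $N^0$, and Lemma 7 applies.

*(b) If $\sigma$ and $\sigma'$ are connected, then $N^1$ is satisfiable in $\mathbb R^D$ for $\mathrm{TRCC}_8^{\mathrm d}$.*

We define two positions of a lock in $\mathbb R^d\times\mathbb R^k$. Let $c'_1,\dots,c'_{k+1}$ be the vertices of a simplex in the unit ball of $\mathbb R^k$, with barycentre $0$.

In the *final position*, $x_{i0}=\mathbb B(0,\delta)$ and $x_{ij}=\mathbb B((c_i,c'_j),\delta)$ for $j\ge1$. Write a diagonal pair so that $0\in B$. A vector splitting $I$ at $A$ gives a linear form that is non-negative on the centres indexed by $A\times B$ and negative on those of the opposite rectangle. For a column pair with $0\in B\ne\{0\}$, a linear form on $\mathbb R^k$ does the same.

In both cases, some hyperplane strictly separates the two sets of centres. Let the two large bodies be the parts into which it cuts $\mathbb B(0,3)$. Let all other large bodies be $\mathbb B(0,3)$. For small $\delta$, the core constraints and the required column constraints hold.

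The *initial position* differs in two ways. Each $x_{i0}$ is a much smaller ball centred at $(\delta c_i/2,0)$. Each row pair consists of the two halves of $\mathbb B(0,3)$ determined by a vector splitting $I$ at $A$. The core constraints still hold, and the row pairs are EC.

Take the reference positions of Lemma 8. For each "$p$ above $h$", place a small homothetic copy of the final position inside $\operatorname{int}h_*^+$, with the reference position of $p$ in $\operatorname{int}x_{i0}$. After a slight translation, no reference point lies on the boundary of a body of the lock, and no reference hyperplane supports one.

Now run the solution of Lemma 8 with the locks at rest. For small $\eta$, each moving body keeps a constant relation with each body of a lock, namely DC, PO, NTPP or its converse. The link constraints hold. This handles the last three slices.

Before that, move the locks linearly from their initial to their final positions, with the other bodies at rest. By Lemma 2, this preserves the core constraints and fits into the first $m-2$ slices.

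*(c) The network $N^1$ is always weakly satisfiable in $\mathbb R^d$ for $\mathrm{TRCC}_8^{\mathrm d}$.*

Let $Z$ be a configuration in which each lock is a translate of the special realization of $T$ from Lemma 5. The locks are placed far apart, and the variables of $N^0$ are disjoint balls away from them. Define $Z^{\rm row}$ in the same way from $T^{\rm row}$. Its relations dominate those of $Z$.

We next define a configuration $Z^*$ satisfying all of the last three slices. For every hyperplane $h$, let $h^\pm$ be the upper and lower halves of one large ball, cut where the last coordinate vanishes. Place all points of $N^0$ on this common hyperplane, at distinct positions, except that the twins of $G_\sigma$ coincide and the twins of $G_{\sigma'}$ coincide. Let $p^\pm$ be the translates to $p$ of two tiny opposite vertical cones. All constraints of $N^0$ other than "above" then hold.

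For the lock of "$p$ above $h$", put $x_{ij}=\mathbb B(p-c_0+c_j,\delta)$. For each diagonal or column pair, take the two halves of $\mathbb B(p-c_0,2)$ determined by a vector splitting $J$ at $B$. For the diagonal pairs, use the same vectors as in $Z$. Let the other large bodies be the whole ball $\mathbb B(p-c_0,2)$.

The ball $x_{i0}$ is centred at $p$. The other small balls lie above the common hyperplane, because $c_0$ is the lowest vertex. So the core and link constraints hold when $\delta$ is small and the cones are smaller still.

By Lemma 2, the linear motion from $Z$ to $Z^*$ preserves the core constraints. Use $Z^{\rm row}$ for slice 1 and $Z$ for slice 2. For slices $3$ to $m-2$, use the snapshots of this motion at and between the $6n^2$ values of Lemma 2. Use $Z^*$ for the last two slices. This sequence satisfies Definition 2. ∎

## 5 Deciding Satisfiability

A solution may involve arbitrary bodies and an arbitrary continuous motion. We show that it can be replaced by a path in a finite graph.

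### 5.1 Formalization

A *witness set* of a configuration $K$ is a finite set $W$ that meets each non-empty set among
$$K_x\cap K_y,\qquad\operatorname{int}K_x\cap\operatorname{int}K_y,\qquad K_x\setminus K_y,\qquad K_x\setminus\operatorname{int}K_y,$$
for all $x,y$, including $x=y$. There is one with at most $4n^2$ points, all lying in the bodies. Define
$$K[W]_x=\operatorname{conv}\bigcup_{p\in W\cap K_x}\mathbb B\big(p,-f_{K_x}(p)\big).$$

**Lemma 9.** *If $W\subseteq W'$ are witness sets of $K$, the linear motion from $K[W]$ to $K[W']$ has the scenario of $K$ throughout.*

*Proof.* Let $L$ be a configuration of this motion. Since $L_x\subseteq K_x$, the conditions ¬C and ¬O are preserved. We also have $W\cap K_x\subseteq L_x$ and $W\cap\operatorname{int}K_x\subseteq\operatorname{int}L_x$. So the witnesses preserve C, O, ¬P and ¬IP. By Lemma 1, P and IP pass from $K$ to both ends of the motion, and hence to $L$. ∎

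Let $\omega=4n^2(3n+1)$. A *code* gives each variable a list of $2\omega^2$ balls of non-negative radius, with repetitions allowed. It represents their convex hulls, which depend continuously on it.

For a scenario $S$, let $Y_S$ be the set of codes representing a configuration with scenario $S$. On unit vectors, the support function of a hull of balls $\mathbb B(p_i,r_i)$ is $\max_i(\langle u,p_i\rangle+r_i)$. The formula for O with $x=y$ expresses that the interior is non-empty. By Table 1, $Y_S$ is thus defined by a Boolean combination of universal formulas of total size polynomial in $n$ and $D$. In particular, it is semialgebraic. It has finitely many connected components, each path-connected and closed in $Y_S$ [2].

**Definition 4.** Merge two components of $Y_S$ whenever they contain codes of the same configuration, and close transitively. The resulting sets are the *cells* of $S$. The *cell of a configuration* $K$ is the one containing the codes of $K[W]$, where $W$ is a witness set with at most $\omega$ points.

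This does not depend on $W$. Indeed, the linear motion from $K[W]$ to $K[W\cup W']$ is represented by a continuous path of codes, obtained by combining each ball of one end with each ball of the other. This path stays in $Y_S$ by Lemma 9. Note also that any two configurations having codes in one cell are joined by a motion with constant scenario.

**Lemma 10.** *Let $K^j\to K$ and $L^j\to K$ be convergent sequences of configurations. Suppose that all $K^j$ have cell $\mathcal C$ and all $L^j$ have cell $\mathcal C'$. Then some configuration has a code in the cell of $K$, a code in the closure of $\mathcal C$, and a code in the closure of $\mathcal C'$.*

*Proof.* For each $K^j$ and each $L^j$, choose a list of $4n^2$ points of its bodies forming a witness set. After passing to subsequences, these lists converge. Let $V$ consist of their limits and of at most $4n^2$ points forming a witness set of $K$. Then $|V|\le12n^2\le\omega$, so $K[V]$ has a code in the cell of $K$.

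For each variable $x$ and each $v\in V\cap K_x$, add to the list of $K^j$ the point of $K^j_x$ nearest to $v$. The resulting list $V^j$ has at most $\omega$ entries, so the codes of $K^j[V^j]$ lie in $\mathcal C$. Pass to a subsequence on which the membership of each entry in each body does not depend on $j$.

Every entry lying in $K_x^j$ converges to a point of $V\cap K_x$, and every point of $V\cap K_x$ is such a limit. The signed distance functions converge uniformly, so the radii converge too. Thus codes of $K^j[V^j]$ converge to a code of $K[V]$. The same argument applies to $L^j$. ∎

### 5.2 Complexity Results

**Proposition 3.** *A network $N$ is satisfiable in $\mathbb R^D$ for $\mathrm{TRCC}_8^{\mathrm d}$ if and only if there are cells $\mathcal C_1,\dots,\mathcal C_m$ such that:*

- *the scenario of $\mathcal C_i$ satisfies $N_i$ for each $i$;*
- *for each odd $i$, some configuration has a code in $\mathcal C_i$ and codes in the closures of $\mathcal C_{i-1}$ and $\mathcal C_{i+1}$ (when these exist).*

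*Proof.* The cell is constant along a motion with constant scenario $S$. Indeed, suppose that configurations of the motion with cell $\mathcal C$ converge to a configuration $K$ of the motion. Lemma 10 gives a configuration with a code in the cell of $K$ and a code in $\overline{\mathcal C}\cap Y_S=\mathcal C$. So $K$ has cell $\mathcal C$. The cells therefore partition the time interval into finitely many relatively closed sets, and only one can be non-empty.

Given a solution, let $\mathcal C_i$ be the cell at $t_i$. Lemma 10, applied at each odd instant, gives the second condition.

Conversely, by the curve selection lemma [2], a point in the closure of a semialgebraic set is the endpoint of a path whose other points lie in the set. So the configuration given for an odd $i$ can move immediately into each adjacent cell. Joining these paths inside the cells of even index gives a solution. ∎

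**Proposition 4.** *In both semantics, satisfiability in $\mathbb R^D$ is in PSPACE, for arbitrary networks and with $D$ given in unary.*

*Proof.* We use two standard algorithms: quantifier elimination with a bounded number of quantifier blocks [21], and the computation of formulas for the connected components of a semialgebraic set [15]. Let $\tau$ be the number of variables plus the logarithms of the number, the degrees and the bit lengths of the input polynomials. Both algorithms run in parallel time $\tau^{O(1)}$ with total work $2^{\tau^{O(1)}}$.

A constant number of successive applications computes the components of the sets $Y_S$. It also decides which components contain codes of a common configuration, and which triples of components satisfy the second condition of Proposition 3. The number of variables stays polynomial, so all this takes polynomial parallel time, and hence polynomial space [4].

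Merging components into cells is a reachability problem in a graph of exponential size, which also takes polynomial space. We can then guess and verify the cells of Proposition 3. This settles $\mathrm{TRCC}_8^{\mathrm d}$.

In a solution for $\mathrm{TRCC}_8^{\mathrm n}$, relations change at no more than $mn^2$ instants. Guess the scenarios on the partition determined by these instants and the $t_i$. Check that they meet Definition 1, and apply the previous procedure to them. ∎

We end with the threshold theorem, which combines Theorem 1, Theorem 2 and Proposition 4.

**Theorem 3.** *Fix integers $2\le d\le D$ and either semantics, and consider the networks that are weakly satisfiable by bodies of $\mathbb R^d$.*

- *If $D\ge2d$, all of them are satisfiable by bodies of $\mathbb R^D$.*
- *If $D<2d$, deciding which of them are satisfiable by bodies of $\mathbb R^D$ is a PSPACE-complete promise problem, even over the basic and universal relations.*

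## 6 Conclusion

We have first shown that, for bounded convex regions, the transition graphs of $\mathrm{RCC}_8$ capture continuity once the dimension of the snapshots is doubled. This provides the completeness assumed in [7], for $n$ convex regions in dimension at least $\max(4,n)$.

We have then shown that, for snapshots of dimension $d\ge2$, the existence of a motion is PSPACE-complete in each dimension from $d$ to $2d-1$. In particular, the tractable subalgebras of [7] become PSPACE-complete over convex regions of the plane or of space. This remains true when the snapshots are known to be realizable.

Several questions remain open. The networks of Theorem 2 have polynomial length and leave many pairs unconstrained. We do not know whether the same threshold of complexity holds for a bounded number of fully specified scenarios. The least dimension ensuring completeness for $n$ regions is also undetermined. Finally, the motions of Theorem 1 change the volumes of the regions, so the constant-size setting of [8] needs a separate argument.
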